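# A short proof of near-optimality for infinite-horizon restless bandits with many arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Frazier (2022) bound the optimality gap of fluid-balance policies for discounted restless bandits by $O(\sqrt N)+O(N\gamma^T)$. Here $N$ is the number of arms, $\gamma$ is the discount factor and $T$ is the horizon of a linear program that guides the policy. We derive this theorem from one inequality for one number, the expected discounted distance between the system and the solution of the linear program. The proof needs no diffusion regularity, coupling, duality or induction over time, and it improves the constant. We also show that the original pseudocode does not enforce the consistency rule on which the original proof relies. With the rule enforced, the theorem holds for every discount factor. For the pseudocode as printed, it holds when $\gamma<1/3$ and can fail when $\gamma>1/2$.

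**Keywords:** restless bandit, fluid-balance policy, linear programming relaxation

## 1. Introduction

A restless bandit consists of $N$ Markov decision processes, called arms, that compete for a budget. In every period a fixed fraction of the arms is pulled and the rest are idled. The model goes back to Whittle (1988), and we consider its discounted version. Exact dynamic programming is impractical for large systems. A policy is therefore judged by how fast its *optimality gap*, the expected reward it loses against an optimal policy, grows with $N$.

Zhang and Frazier (2022) give a guarantee that assumes neither indexability nor stability of a fluid limit. Their fluid-balance policies solve a linear program over $T$ periods and then try to follow its solution. Their main theorem bounds the gap by $O(\sqrt N)+O(N\gamma^T)$.

Their proof has four stages:

1. A minimax argument reduces a relaxation of the problem to a single arm.
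2. The policy is rewritten as a family of maps on rescaled deviations, and four regularity conditions are checked.
3. The transitions are split into coupled binomial variables.
4. An induction bounds the expected deviation in each period, and these bounds are summed.

We give a proof without these stages. The idea is that the reward lost is controlled by the *discounted total* $\Delta$ of the deviations from the linear program's solution. Each period's deviation is at most the previous one plus noise and rounding. Delaying a sequence by one period multiplies its discounted total by $\gamma$. Hence
$$\Delta\le\gamma\Delta+O(\sqrt N),$$
and we solve for $\Delta$. The only probabilistic input is the mean and variance of a sum of independent indicators. The resulting coefficient of $\sqrt N$ grows as the square root of the number of states, where the original grows as its square.

The definition of the policies needs care. Zhang and Frazier describe them both by a *consistency rule* and by pseudocode. Their proof uses the rule, but the pseudocode can violate it. We prove the theorem for every policy that obeys the rule up to rounding, whatever priorities it uses. We also show that the theorem is false for the pseudocode as printed, so a correction is unavoidable. Changing two absolute values is enough.

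Section 2 reviews earlier work. Sections 3 and 4 set up the model and its relaxation. Section 5 states the consistency condition, and Section 6 proves the theorem. Section 7 treats the printed pseudocode, and Section 8 concludes. The lemmas are proved in the Appendix, each in a few lines.

## 2. Literature Review

We discuss the infinite-horizon literature first, and then the finite-horizon work from which we borrow.

### 2.1 Infinite-horizon restless bandits

*Average reward.* Weber and Weiss (1990) prove that Whittle's index policy is asymptotically optimal under a global stability condition, and show that it can fail otherwise. Hong et al. (2023) replace that condition by a synchronization assumption, using a coupling with simulated arms.

*Discounted reward.* The theorem, the policies and the consistency rule are due to Zhang and Frazier (2022). So is the observation that consistency keeps an existing deviation from growing in $L^1$, which drives their Lemma 2. We know of no other proof for this whole class of policies.

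The closest later results concern other policies. Ghosh et al. (2023) study a policy that re-solves the linear program in every period, and a variant that solves it once. They follow the accumulation of rounding and sampling errors over time, and they already obtain square-root dependence on the number of states. Brown and Zhang (2025) obtain $O(\sqrt N)$ gaps for fluid policies in a more general resource allocation model, including infinite horizons.

Our argument solves no recursion in time and never compares the values of linear programs started from different states. The device that permits this is classical. Using an exponentially weighted norm in place of a step-by-step estimate goes back to Bielecki (1956). It is also akin to the usual bound on $(I-\gamma P)^{-1}$ in dynamic programming (Puterman 1994).

### 2.2 Finite-horizon restless bandits

Hu and Frazier (2017), Zayas-Cabán et al. (2019), Brown and Smith (2020) and Zhang and Frazier (2021) build asymptotically optimal policies from time-dependent relaxations. Gast et al. (2024) prove an $O(\sqrt N)$ gap for all Lipschitz policies compatible with the relaxation. They use a Gronwall induction, whose constant can grow exponentially with the horizon.

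We take two ideas from the last paper. Our Lemma 1 is the mean and variance part of its Lemma 1; see also Lemma 1 of Ghosh et al. (2023). Its Section 2.2 derives the relaxation by taking expectations, as we do. We reprove both, so no outside result is needed for the main theorem.

## 3. System Model

This section fixes the model. There are $N$ arms with a common finite state space $S$ and two actions, $1$ (pull) and $0$ (idle). The initial states are independent with law $\mu$, which may be a point mass. An arm in state $s$ that receives action $a$ earns $r(s,a)$ and moves to $s'$ with probability $p(s,a,s')$. Given the history and the current actions, the arms move independently.

Fix $\alpha\in[0,1]$ and $\gamma\in(0,1)$, and let $B=\max_{s,a}|r(s,a)|$. A policy is *feasible* if it pulls exactly $\lfloor\alpha N\rfloor$ arms in each period $t=1,2,\dots$. It may be randomized and may depend on the history.

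Let $X_t(s,a)$ count the arms that are in state $s$ and receive action $a$ in period $t$. The value of a policy $\pi$ is
$$V_N(\pi)=\mathbb E_\pi\sum_{t=1}^\infty\gamma^t\sum_{s,a}r(s,a)X_t(s,a).$$
Write $V_N^*$ for the supremum over feasible policies. The optimality gap of $\pi$ is $V_N^*-V_N(\pi)$.

## 4. Background: Preliminary Results and Notation

This section recalls standard material. We write $|\cdot|$ for the $L^1$ norm. For a real array $y$ on $S\times\{0,1\}$, let
$$\bar y(s)=y(s,0)+y(s,1),\qquad (yP)(s')=\sum_{s,a}y(s,a)\,p(s,a,s').$$
Each $p(s,a,\cdot)$ is a probability vector, so $|yP|\le|y|$.

**Linear programming relaxation.** Fix a horizon $T\in\{1,2,\dots\}\cup\{\infty\}$, with $\gamma^\infty=0$. The relaxation maximizes
$$R(y)=\sum_{t=1}^T\gamma^t\sum_{s,a}r(s,a)\,y_t(s,a)$$
over nonnegative sequences $(y_t)_{t\le T}$ satisfying
$$\bar y_1=\mu,\qquad \bar y_t=y_{t-1}P\quad(t\ge2),\qquad \sum_s y_t(s,1)=\alpha\quad(t\ge1).\tag{1}$$
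Fix any optimal solution $x$, and call $Nx$ the *plan*.

**Additional notation.** The counts satisfy the flow equations in (1), scaled by $N$, up to residuals $\xi_t$ defined by
$$\bar X_1=N\mu+\xi_1,\qquad \bar X_t=X_{t-1}P+\xi_t\quad(t\ge2).\tag{2}$$

**Lemma 1.** *Under any policy, $\mathbb E\,\xi_t=0$ and $\mathbb E|\xi_t|\le\sqrt{|S|N}$ for every $t$.*

For $t\le T$, the *deviation* from the plan is $u_t=X_t-Nx_t$, and we set $u_0=0$. The surplus of arms in state $s$ is then $\bar u_t(s)$. It is known before the actions of period $t$ are chosen.

## 5. The Consistency Condition

This section states the only property of the policies that the proof uses.

The consistency rule of Zhang and Frazier (2022, Section 6) asks that $u_t(s,0)$ and $u_t(s,1)$ both have the sign of their sum $\bar u_t(s)$. Equivalently, $u_t(s,1)$ lies between $0$ and $\bar u_t(s)$. The plan need not be integral, so we round the endpoints outward. Write $d^+=\max\{d,0\}$ and $d^-=\max\{-d,0\}$.

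**Definition 1.** A feasible policy is *consistent* if, for all $t\le T$ and $s\in S$,
$$\big\lfloor Nx_t(s,1)-\bar u_t(s)^-\big\rfloor\ \le\ X_t(s,1)\ \le\ \big\lceil Nx_t(s,1)+\bar u_t(s)^+\big\rceil.\tag{3}$$

Under this condition, choosing the actions adds only a rounding error to the deviation already present in the states.

**Lemma 2.** *Under a consistent policy, $|u_t|\le|\bar u_t|+2|S|$ for every $t\le T$.*

## 6. Fluid-Balance Policy

This section defines fluid-balance policies and proves the main theorem. A fluid-balance policy chooses among the actions allowed by (3) using priority scores on the states. The scores are arbitrary and may change with time.

**Algorithm 1 (Fluid-balance policy).** In each period $t\le T$:

1. For each state $s$, compute
$$\ell(s)=\max\big\{0,\ \lfloor Nx_t(s,1)-\bar u_t(s)^-\rfloor\big\},\qquad h(s)=\min\big\{\bar X_t(s),\ \lceil Nx_t(s,1)+\bar u_t(s)^+\rceil\big\},$$
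and set $X_t(s,1)=h(s)$.
2. While $\sum_sX_t(s,1)>\lfloor\alpha N\rfloor$, subtract one from $X_t(s,1)$ at a lowest-priority state with $X_t(s,1)>\ell(s)$.
3. Pull $X_t(s,1)$ of the arms in each state $s$.

After period $T$, take any feasible actions.

The original pseudocode has $|\bar u_t(s)|$ in place of both $\bar u_t(s)^-$ and $\bar u_t(s)^+$, and is otherwise the same. Section 7 examines that version.

**Lemma 3.** *Every fluid-balance policy is well defined and consistent.*

We now state the main result.

**Theorem 1.** *Every consistent policy $\pi$, and in particular every fluid-balance policy, satisfies*
$$V_N^*-V_N(\pi)=O(\sqrt N)+O(N\gamma^T),$$
*with constants independent of $N$, $T$, $x$ and $\pi$. Explicitly, if $\alpha N$ is an integer, then*
$$V_N^*-V_N(\pi)\le\frac{B\gamma}{(1-\gamma)^2}\Big(\sqrt{|S|N}+2|S|\Big)+\frac{2B\gamma}{1-\gamma}\,N\gamma^T.\tag{4}$$
*Otherwise, (4) holds with $2B\gamma/((1-\alpha)(1-\gamma))$ added to the right side.*

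*Proof of Theorem 1.* Let $\Delta=\mathbb E_\pi\sum_{t=1}^T\gamma^t|u_t|$, which is finite because $|u_t|\le2N$. Subtracting the plan's flow equations from (2) gives $\bar u_t=u_{t-1}P+\xi_t$. By Lemma 2 and then Lemma 1,
$$\Delta\ \le\ \mathbb E_\pi\sum_{t=1}^T\gamma^t\big(|u_{t-1}|+|\xi_t|+2|S|\big)\ \le\ \gamma\Delta+\frac{\gamma}{1-\gamma}\Big(\sqrt{|S|N}+2|S|\Big).\tag{5}$$
So $B\Delta$ is at most the first term of (4).

Suppose $\alpha N$ is an integer, and let $\pi'$ be any feasible policy. The residuals in (2) have mean zero, so $\mathbb E_{\pi'}X/N$ satisfies (1). By optimality of $x$,
$$\mathbb E_{\pi'}R(X)-\mathbb E_\pi R(X)\ \le\ NR(x)-\mathbb E_\pi R(X)\ =\ -\mathbb E_\pi R(u)\ \le\ B\Delta.\tag{6}$$
Under either policy, the discounted reward after period $T$ is at most $BN\gamma^{T+1}/(1-\gamma)$ in absolute value. Taking the supremum over $\pi'$ gives (4).

If $\alpha N$ is not an integer, only the first inequality in (6) changes. Appendix A.4 shows that it holds with the stated extra constant. $\square$

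The second term of (4) is $O(\sqrt N)$ as soon as $\gamma^T\le N^{-1/2}$, which gives the following.

**Corollary 1.** *If $T\ge\frac12\log_{1/\gamma}N$, every fluid-balance policy has an $O(\sqrt N)$ optimality gap.*

The original proof arrives at (4) with $2|S|^2\sqrt N$ in place of $\sqrt{|S|N}+2|S|$. The latter is smaller whenever $|S|\ge2$, and the gap is zero when $|S|=1$.

## 7. The Printed Pseudocode

This section explains why Algorithm 1 departs from the original pseudocode. It plays no part in the proof of Theorem 1.

Call *printed policy* the version of Algorithm 1 with $|\bar u_t(s)|$ in both limits. It may pull fewer arms than planned in a state that has a surplus. It therefore lacks the sign property asserted in the proof of Lemma 3 of Zhang and Frazier (2022). In the following problem, this makes a deviation double from one period to the next.

**Problem definition.** The states are Start, Ready and Waiting, and $\alpha=1/2$.

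- Every arm begins in Start. Under either action it moves to Ready or Waiting, with probability $1/2$ each.
- A Ready arm stays Ready.
- A Waiting arm becomes Ready if it is pulled, and otherwise stays Waiting.

Pulling a Ready arm earns $1$, and all other rewards are $0$.

**Analysis.** The relaxation earns nothing in period 1 and at most $1/2$ in each later period. An optimal solution is therefore
$$x_1(\text{Start},0)=x_1(\text{Start},1)=\tfrac12,\qquad x_t(\text{Ready},1)=x_t(\text{Waiting},0)=\tfrac12\quad(t\ge2).$$
Use this solution, and give Waiting a higher priority than Ready.

**Proposition 1.** *In this problem, let $\gamma>1/2$, $N=4^k$ and $T\ge\frac12\log_{1/\gamma}N$. For all large $k$, the printed policy $\pi$ satisfies*
$$V_N^*-V_N(\pi)\ \ge\ \Big(\frac{(2\gamma)^k}{64}-\frac12\Big)\sqrt N.$$
*In particular, its gap is not $O(\sqrt N)+O(N\gamma^T)$.*

With strong enough discounting, our proof covers the printed policy too.

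**Proposition 2.** *If $\gamma<1/3$, then in every problem each printed policy has gap $O(\sqrt N)+O(N\gamma^T)$.*

Both propositions are proved in the Appendix.

## 8. Conclusion and Future Work

The guarantee for fluid-balance policies follows from inequality (5). Consistency is the only property of the policy that enters it. The policy need not be Lipschitz, deterministic or Markov, and it need not have a limit as $N$ grows.

We have not determined whether the printed policy satisfies the bound for $1/3\le\gamma\le1/2$. It would also be useful to know which priority orders make it safe for all discount factors.

## References

Bielecki A (1956) Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci. Cl. III* 4:261–264.

Brown DB, Smith JE (2020) Index policies and performance bounds for dynamic selection problems. *Management Science* 66(7):3029–3050.

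Brown DB, Zhang J (2025) Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research*, doi:10.1287/opre.2022.0601.

Gast N, Gaujal B, Yan C (2024) Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research*. Numbering follows arXiv:2106.10067.

Ghosh A, Nagaraj D, Jain M, Tambe M (2023) Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. *Proc. AAMAS 2023*. arXiv:2211.00112.

Hong Y, Xie Q, Chen Y, Wang W (2023) Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS 2023*. arXiv:2306.00196.

Hu W, Frazier PI (2017) An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

Puterman ML (1994) *Markov Decision Processes: Discrete Stochastic Dynamic Programming* (Wiley, New York).

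Weber RR, Weiss G (1990) On an index policy for restless bandits. *J. Appl. Probab.* 27(3):637–648.

Whittle P (1988) Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A:287–298.

Zayas-Cabán G, Jasin S, Wang G (2019) An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Adv. Appl. Probab.* 51:745–772.

Zhang X, Frazier PI (2021) Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

Zhang X, Frazier PI (2022) Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853, version of March 2022.

## Appendix

### A.1 Proof of Lemma 1

Let $m=X_{t-1}P$, or $m=N\mu$ if $t=1$. Condition on the history through the actions of period $t-1$. Then $\bar X_t(s)$ is a sum of independent indicators with total mean $m(s)$. So $\xi_t(s)=\bar X_t(s)-m(s)$ has mean zero and variance at most $m(s)$. Since $\sum_sm(s)=N$, the Cauchy–Schwarz inequality bounds the conditional mean of $|\xi_t|$ by $\sum_s\sqrt{m(s)}\le\sqrt{|S|N}$. $\square$

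### A.2 Proof of Lemma 2

Fix $s$ and let $d=\bar u_t(s)$. By (3), $u_t(s,1)$ is within $1$ of some $\theta$ lying between $0$ and $d$. Then $u_t(s,0)$ is within $1$ of $d-\theta$, so
$$|u_t(s,1)|+|u_t(s,0)|\le|\theta|+|d-\theta|+2=|d|+2.$$
Sum over $s$. $\square$

### A.3 Proof of Lemma 3

Since $\bar X_t(s)=Nx_t(s,0)+Nx_t(s,1)+\bar u_t(s)$, we have
$$h(s)\ge\max\{0,\ Nx_t(s,1)+\bar u_t(s)\}\ge\ell(s),\qquad \ell(s)\le Nx_t(s,1).$$
The surpluses sum to zero, so $\sum_s\ell(s)\le\alpha N\le\sum_sh(s)$. Both sums are integers, so $\lfloor\alpha N\rfloor$ also lies between them. Step 2 therefore ends with the budget met exactly and $\ell(s)\le X_t(s,1)\le h(s)$. This action is feasible and satisfies (3). $\square$

### A.4 Rounding in the budget constraint

Suppose $\alpha N$ is not an integer, so that $\alpha<1$. We restore the proportion $\alpha$ by adding a bounded mass of arms that are always pulled. Let $v_t$ be the state–action law of one such arm started from $\mu$, and put
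$$\kappa=\frac{\alpha N-\lfloor\alpha N\rfloor}{1-\alpha}<\frac1{1-\alpha}.$$
Then $\lfloor\alpha N\rfloor+\kappa=\alpha(N+\kappa)$, so $(\mathbb E_{\pi'}X+\kappa v)/(N+\kappa)$ satisfies (1). By optimality of $x$,
$$\mathbb E_{\pi'}R(X)\le NR(x)+\kappa\big(R(x)-R(v)\big)\le NR(x)+\frac{2B\gamma}{(1-\alpha)(1-\gamma)}.\qquad\square$$

### A.5 Proof of Proposition 1

For $t\ge2$, let $d_t$ be the number of Ready arms minus $N/2$. Then $d_2$ is a centered binomial variable with standard deviation $\sqrt N/2=2^{k-1}$. Period 1 earns nothing and no later period earns more than $N/2$. We measure losses from $U=\sum_{t\ge2}\gamma^tN/2$.

First consider the policy that pulls Ready arms before Waiting arms. In period 2 it loses $d_2^-$ and makes $d_2^-$ more arms Ready. After that it loses nothing. Hence $V_N^*\ge U-\sqrt N/2$.

Now consider the printed policy in a period $2\le t\le T$ with $0\le d_t\le N/4$. Step 1 assigns $N/2+d_t$ pulls to Ready and $d_t$ pulls to Waiting. Step 2 removes all $2d_t$ excess pulls from Ready, whose lower limit is $N/2-d_t$. The period therefore loses $d_t$, and $d_{t+1}=2d_t$.

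Since $\gamma>1/2$, we have $T\ge k$. On the event $2^{k-1}\le d_2\le2^k$, it follows that $d_t=2^{t-2}d_2\le N/4$ for $2\le t\le k$. On this event, period $k$ loses $d_k\ge N/8$.

By the central limit theorem, the probability of the event tends to $\Phi(2)-\Phi(1)>1/8$, where $\Phi$ is the standard normal distribution function. So for large $k$,
$$V_N(\pi)\le U-\frac{\gamma^kN}{64}=U-\frac{(2\gamma)^k}{64}\sqrt N.$$
This proves the lower bound. The last claim follows because $(2\gamma)^k\to\infty$ while $N\gamma^T\le\sqrt N$. $\square$

### A.6 Proof of Proposition 2

The printed limits enclose those of Algorithm 1, so the policy is feasible by Appendix A.3. They give $|u_t(s,1)|\le|\bar u_t(s)|+1$, and hence $|u_t(s,0)|\le2|\bar u_t(s)|+1$. Thus $|u_t|\le3|\bar u_t|+2|S|$, and (5) becomes
$$\Delta\le3\gamma\Delta+\frac{\gamma}{1-\gamma}\Big(3\sqrt{|S|N}+2|S|\Big).$$
For $\gamma<1/3$ this gives $\Delta=O(\sqrt N)$ uniformly in $T$. The rest of the proof of Theorem 1 is unchanged. $\square$
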